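# Finite Termination of the Parallel Relaxation Method for Quadratic Programming Problems with Interval Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugimoto, Fukushima and Ibaraki proved that their Jacobi-type method for strictly convex quadratic programs with interval constraints converges when the relaxation parameter is a small constant. We show that, in exact arithmetic, a suitable random choice of the parameter makes the same iteration finite.

Let $G$ be the normalized Hessian of the dual problem and $\lambda$ its largest eigenvalue. Suppose that the parameters are positive, independent and identically distributed, with $\lambda E\omega^2<2E\omega<\infty$. Then the method terminates almost surely on all feasible problems with the given matrices if and only if the reciprocal of every positive eigenvalue of every principal submatrix of $G$ is drawn with positive probability. No rank or strict complementarity assumption is needed. Under this condition, the expected number of iterations is bounded independently of the intervals and the linear term exactly when the constraint matrix has full row rank. If each row may have its own nonnegative parameter, a single deterministic schedule terminates on all feasible problems with the given matrices.

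**Key Words.** Quadratic programming, interval constraints, Jacobi method, random relaxation, finite termination, degeneracy.

## 1 Introduction

We study the problem

$$\begin{aligned}\text{minimize}\quad&\tfrac12(x-x^0)^TQ(x-x^0)\\ \text{subject to}\quad&\gamma\le Ax\le\delta.\end{aligned}\tag{1}$$

Here $Q$ is symmetric positive definite, the $m\times n$ matrix $A$ has nonzero rows $a_i^T$, and $\gamma,\delta\in R^m$ satisfy $\gamma\le\delta$. We keep $A$ and $Q$ fixed and call $(\gamma,\delta,x^0)$ the *data*. For feasible data, $x^*$ denotes the solution. Put

$$\alpha_i=a_i^TQ^{-1}a_i,\qquad D=\mathrm{diag}(\alpha_i),\qquad G=D^{-1/2}AQ^{-1}A^TD^{-1/2},$$

and let $\lambda$ be the largest eigenvalue of $G$.

Sugimoto, Fukushima and Ibaraki [15] introduced a parallel variant of Hildreth's method [9] with one dual variable per interval. Their main theorem [15, Theorem 3.4] gives convergence to $x^*$ for feasible data and a constant relaxation parameter $0<\omega<\bar\omega$, where

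$$\bar\omega=\min_i\min\Big\{\frac1{\theta_i},\frac3{2+\theta_i}\Big\},\qquad \theta_i=\frac2{\alpha_i}\sum_{j\ne i}|a_i^TQ^{-1}a_j|.$$

Gershgorin's theorem shows that $\bar\omega\le3/(2\lambda)$. The method is a proximal gradient iteration on the dual, and general results give convergence on the larger range $0<\omega<2/\lambda$ [5, 16]. Linear rates for methods of this family are established in [10, 12, 17].

Varying the step size can improve rates of convergence. This has been shown for random steps in gradient descent on quadratic or separable functions [1, 11], and for deterministic steps in the proximal gradient method [3]. Finite termination is known for Dykstra's algorithm in special configurations [2], and for methods that combine projections with conjugate gradient steps [7].

The closest precedent for our approach is the classical observation that Richardson's iteration for a positive definite linear system terminates when its parameters include the reciprocals of all eigenvalues (see [18] for this iteration). That argument relies on the steps commuting, which fails in the presence of inequalities. It can be used locally once the active set is fixed, but without strict complementarity the identification results of [6, 8] only confine the iterates to a union of faces. Moreover, a long step intended for one face can send the iterate to another.

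In this paper we strengthen convergence to finite termination, changing nothing in the method of [15] except its parameter. Let

$$\lambda=\mu_1>\mu_2>\cdots>\mu_L>0$$

be the distinct positive eigenvalues of all principal submatrices of $G$, and let

$$\Omega=\{1/\mu_1,\dots,1/\mu_L\}.$$

For independent, identically distributed parameters with $\lambda E\omega^2<2E\omega<\infty$, we prove that the method terminates almost surely for all feasible data if and only if each element of $\Omega$ has positive probability. Thus any constant parameter allowed in [15] yields a finite method once it is replaced, with sufficiently small positive probability at each iteration, by a uniformly chosen element of $\Omega$. We also determine when the expected number of iterations is bounded over all data, and we remove the randomness when the rows may have different nonnegative parameters. The parameters never depend on the data or on the iterates. We know of no earlier result of this kind for inequality constraints. Exact arithmetic is assumed throughout.

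Section 2 states the method. Section 3 contains the theorems and their proofs, Section 4 gives two examples, and Section 5 discusses the limits of the results.

## 2 Parallel Relaxation Method

The following is the algorithm of [15] with variable parameters $\omega_i^{(k)}\ge0$.

**Algorithm 2.1.**

*Initialization:* Set $(x^{(0)},u^{(0)}):=(x^0,0)$.

*Iteration $k$:* (i) For $i=1,\dots,m$, compute the median

$$c_i^{(k)}:=\mathrm{mid}\Big\{u_i^{(k)},\ \omega_i^{(k)}\frac{\delta_i-a_i^Tx^{(k)}}{\alpha_i},\ \omega_i^{(k)}\frac{\gamma_i-a_i^Tx^{(k)}}{\alpha_i}\Big\}$$

and set $u_i^{(k+1)}:=u_i^{(k)}-c_i^{(k)}$.

(ii) Set $x^{(k+1)}:=x^{(k)}+Q^{-1}\sum_ic_i^{(k)}a_i$.

Our main concern is the case of a *common parameter*, $\omega_i^{(k)}=\omega_k>0$ for all $i$. The original method has $\omega_k\equiv\omega$.

The identity $Q(x^{(k)}-x^0)+A^Tu^{(k)}=0$ holds for every $k$. The *termination time* $\tau\le\infty$ is the first $k$ at which $(x^{(k)},u^{(k)})$ satisfies the remaining optimality conditions

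$$\gamma\le Ax\le\delta,\qquad u_i>0\Rightarrow a_i^Tx=\delta_i,\qquad u_i<0\Rightarrow a_i^Tx=\gamma_i.\tag{2}$$

For all $k\ge\tau$ we have $c^{(k)}=0$ and $x^{(k)}=x^*$.

## 3 Convergence Theorems

The analysis has three steps. We first rewrite Algorithm 2.1 in the dual variables and describe it near a solution. We then construct finite sequences of steps that reach a solution, and bound their length. Finally we apply these results to Algorithm 2.1.

### 3.1 Equivalent Algorithm to Algorithm 2.1

A *box* is a product $Z\subset R^m$ of nonempty closed intervals $Z_i$ with endpoints $l_i\le r_i$, which may be infinite. Its *type* specifies which endpoints are finite. Let $\sigma(v)=\sum_i\sigma_i(v_i)$ be its support function, and let $P$ denote Euclidean projection. For $\omega>0$ define the *parallel step*

$$T_\omega v=y-P_{\omega Z}(y),\qquad y=(I-\omega G)v.\tag{3}$$

A *row step* applies (3) to one coordinate and leaves the others unchanged. We abbreviate $T=T_{1/\lambda}$.

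By Moreau's decomposition, $T_\omega$ is the proximal gradient step for

$$\Phi(v)=\tfrac12v^TGv+\sigma(v).$$

For every $\omega$, its fixed points form the set of minimizers

$$V(Z)=\{v:-Gv\in\partial\sigma(v)\}.$$

The inclusion means that $-Gv\in Z$ and that $v$ is normal to $Z$ at $-Gv$. These are the optimality conditions for minimizing $\frac12\|\xi\|^2$ subject to $G^{1/2}\xi\in Z$, with $\xi=-G^{1/2}v$. Hence $V(Z)$ is nonempty exactly when $Z$ meets the range of $G$, and $Gv$ is constant on $V(Z)$.

**Lemma 3.1.** *Let $Z=D^{-1/2}([\gamma,\delta]-Ax^0)$ and $v^{(k)}=D^{1/2}u^{(k)}$. With a common parameter, Algorithm 2.1 is the iteration $v^{(k+1)}=T_{\omega_k}v^{(k)}$, $v^{(0)}=0$. An iteration with exactly one positive $\omega_i^{(k)}$ is a row step. The time $\tau$ is the first $k$ with $v^{(k)}\in V(Z)$.*

**Proof.** Omit the index $k$. Since $D^{-1/2}A(x-x^0)=-Gv$, a row with parameter $\omega>0$ has

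$$\sqrt{\alpha_i}\,c_i=\mathrm{mid}\{v_i,\ \omega(r_i+(Gv)_i),\ \omega(l_i+(Gv)_i)\}=\omega(Gv)_i+P_{\omega Z_i}(y_i).\tag{4}$$

This gives (3). A row with parameter zero has $c_i=0$. Finally, (2) is the inclusion $-Gv\in\partial\sigma(v)$. $\square$

We use two known facts, both valid whenever $V(Z)\ne\emptyset$.

**(F1)** The map $T$ is a composition of two firmly nonexpansive maps. It is therefore nonexpansive, and $\|Tv-\bar v\|^2\le\|v-\bar v\|^2-\frac12\|Tv-v\|^2$ for $\bar v\in V(Z)$. For every $v$, the sequence $T^kv$ converges to a point of $V(Z)$ [5].

**(F2)** For each $\omega>0$ there are $C,\varepsilon>0$ such that $\mathrm{dist}(v,V(Z))\le C\|v-T_\omega v\|$ whenever $\|v-T_\omega v\|\le\varepsilon$. This is Robinson's theorem on polyhedral multifunctions [13], applied to the inverse of $I-T_\omega$; see also [12].

An *instance* is a pair $(v,Z)$. For a fixed type, we identify it with the vector formed by $v$ and the finite endpoints. A *word* $W$ is a finite sequence of steps, and $W_Z(v)$ is the result of applying them to $v$. An *$\Omega$-word* consists of parallel steps with parameters in $\Omega$. We say that $W$ *solves* $(v,Z)$ if $W_Z(v)\in V(Z)$.

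The map $(v,Z)\mapsto W_Z(v)$ is continuous, piecewise linear and positively homogeneous. A word that solves an instance also solves its positive multiples, and it still solves them when further steps are appended.

To describe the steps near a solution, fix a box $\bar Z$ with endpoints $\bar l_i,\bar r_i$ and a point $\bar v\in V(\bar Z)$. Put $\bar z=-G\bar v$. For a box $Z$ of the same type, define its *local box* $Z'$ as follows.

- If $\bar v_i>0$, then $Z_i'=\{r_i-\bar z_i\}$.
- If $\bar v_i<0$, then $Z_i'=\{l_i-\bar z_i\}$.
- If $\bar v_i=0$, start from $Z_i-\bar z_i$. Replace its lower endpoint by $-\infty$ if $\bar l_i\ne\bar z_i$, and its upper endpoint by $+\infty$ if $\bar r_i\ne\bar z_i$.

All finite endpoints of $\bar Z'$ are zero.

**Lemma 3.2.** *For each $\Omega$-word $W$ there is a neighborhood of $(\bar v,\bar Z)$ on which*

$$W_Z(v)=\bar v+W_{Z'}(v-\bar v),$$

*and on which $W$ solves $(v,Z)$ whenever it solves $(v-\bar v,Z')$.*

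**Proof.** For one step, write $y=\bar v+\omega\bar z+y'$ with $y'=(I-\omega G)(v-\bar v)$.

If $\bar v_i>0$, then $\bar z_i=\bar r_i$, so $y_i>\omega r_i$ near $(\bar v,\bar Z)$. The new coordinate is $\bar v_i+y_i'-\omega(r_i-\bar z_i)$, as required. The case $\bar v_i<0$ is symmetric. If $\bar v_i=0$, the new coordinate is $y_i'-P_{\omega(Z_i-\bar z_i)}(y_i')$. Here $y_i'$ is small and the discarded endpoints stay away from zero, so they have no effect.

The identity extends to words by continuity, because every step for $\bar Z$ fixes $\bar v$. Applying it both to $W$ and to $W$ followed by $T$ proves the last assertion. $\square$

Call a box *concurrent* if there is a vector $z$ in the range of $G$ such that, for each $i$, every finite endpoint of $Z_i$ equals $z_i$. Such a box contains $z$, so $V(Z)\ne\emptyset$.

Now let $Z$ be any box with $V(Z)\ne\emptyset$, and let $z^*$ be the value of $-Gv$ on $V(Z)$. Replacing each endpoint of $Z_i$ other than $z_i^*$ by the corresponding infinity gives a concurrent box $Z^c\supset Z$.

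**Lemma 3.3.** *For each such $Z$ and each word $W$ there is $\eta>0$ with the following property. If $\mathrm{dist}(v,V(Z))\le\eta$ and $W$ solves $(v,Z^c)$, then $W$ solves $(v,Z)$.*

**Proof.** Let $\bar v\in V(Z)$ be nearest to $v$. The two boxes agree near $z^*$, so $\bar v\in V(Z^c)$. Apply $W$, followed by $T$, with the box $Z^c$.

Starting from $\bar v$, every projection $P_{Z_i^c}(y_i/\omega)$ that occurs equals $z_i^*$. Starting from $v$, it lies within $C\eta$ of $z_i^*$, where the Lipschitz constant $C$ depends only on $W$ and $G$. For small $\eta$ it therefore belongs to $Z_i$ and equals $P_{Z_i}(y_i/\omega)$. Thus the runs for $Z$ and $Z^c$ coincide, including the final step $T$, which leaves $W_{Z^c}(v)$ fixed. $\square$

### 3.2 Termination of the Dual Iteration

Put $S_j=T_{1/\mu_j}$. The *sweep* is the word that applies $S_1,\dots,S_L$ in this order, so that its parameters increase.

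We begin with boxes whose finite endpoints are all zero. The polar of such a box is a cone $K$ whose factors are $R$, $R_+$, $R_-$ or $\{0\}$, and (3) becomes

$$T_\omega e=P_K((I-\omega G)e).$$

The next proof treats $T$ as a power method on $K$. The vectors $\xi$ that arise are cone-constrained eigenvectors in the sense of Seeger [14].

**Lemma 3.4.** *For every such $K$ and every $e\in K$, the sweep maps $T^ke$ to a fixed point of $T$ for all sufficiently large $k$.*

**Proof.** Put $B=I-G/\lambda$, $e^k=T^ke$ and $\mu_{L+1}=0$. We assign to $(K,e)$ an index $j\in\{1,\dots,L+1\}$. If some $e^k$ is zero, the index is $1$. In Steps 1–3 we assume that no $e^k$ is zero.

*Step 1: a limiting direction.* We have $y^TP_Ky=\|P_Ky\|^2$, and $y^Tw\le(P_Ky)^Tw$ for $w\in K$. Since $B$ is positive semidefinite, it follows that $0\le\langle e^k,Be^k\rangle\le\langle e^k,e^{k+1}\rangle$. The Cauchy–Schwarz inequality for $B$ gives

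$$\|e^{k+1}\|^4=\langle e^{k+1},Be^k\rangle^2\le\langle e^k,e^{k+1}\rangle\langle e^{k+1},e^{k+2}\rangle.$$

Let $\rho_k=\|e^{k+1}\|/\|e^k\|\le1$, and let $\kappa_k\in[0,1]$ be the cosine of the angle between $e^k$ and $e^{k+1}$. The last inequality reads $\rho_k\le\kappa_k\kappa_{k+1}\rho_{k+1}$. Hence $\rho_k$ is nondecreasing with a limit $\rho\in(0,1]$, and $\kappa_k\to1$.

Choose a cluster point $\xi$ of $e^k/\|e^k\|$. Then $T\xi=\rho\xi$. Put $\mu=\lambda(1-\rho)$ and

$$h=\mu\xi-G\xi=\lambda(B\xi-P_KB\xi).$$

The vector $h$ lies in the polar of $K$, and $h_i\xi_i=0$ for all $i$. Thus $\mu$ is an eigenvalue of the principal submatrix of $G$ on the support of $\xi$. Since $\rho>0$, we have $\mu=\mu_j$ for some $j\ge2$. This $j$ is the index of $(K,e)$.

*Step 2: the steps near this direction.* Define a cone $K'$ by taking $K_i'=R$ if $\xi_i\ne0$, $K_i'=\{0\}$ if $h_i\ne0$, and $K_i'=K_i$ otherwise. Primes will denote steps for $K'$.

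We have $(I-\omega G)\xi=(1-\omega\mu)\xi+\omega h$. Inspecting each coordinate, we find $\varepsilon>0$ such that

$$T_\omega(t\xi+w)=(1-\omega\mu)t\xi+T_\omega'w\tag{5}$$

whenever $t>0$, $\|w\|\le\varepsilon t$ and $\omega\in\{1/\mu_1,\dots,1/\mu_{j-1}\}$. Moreover, if $w\in K'$ and $w\perp\xi$, then

$$\xi^TT_\omega'w=\xi^T(I-\omega G)w=\omega h^Tw=0.\tag{6}$$

*Step 3: the remainder has smaller index.* If $e^k/\|e^k\|$ is close to $\xi$, then so is $e^{k+1}/\|e^{k+1}\|$, and $e^{k+1}\in K'$ by (5). Since $\pm\xi\in K'$, we can choose $k_0$ with

$$e^{k_0}=t\xi+w,\qquad t>0,\quad w\in K',\quad w\perp\xi,\quad\|w\|\le\varepsilon t.$$

Put $w^k=(T')^kw$. By (6), every $w^k$ is orthogonal to $\xi$. We claim that

$$e^{k_0+k}=t\rho^k\xi+w^k,\qquad\|w^k\|\le\varepsilon t\rho^k\qquad(k\ge0).\tag{7}$$

Suppose this holds for $k$. Then (5) gives the equality for $k+1$. Orthogonality and $\|e^{k_0+k+1}\|\le\rho\|e^{k_0+k}\|$ give $\|w^{k+1}\|\le\rho\|w^k\|$, which completes the induction.

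The nonincreasing sequence $\|w^k\|/(t\rho^k)$ is the tangent of the angle between $e^{k_0+k}$ and $\xi$. It tends to zero because $\xi$ is a cluster point. In particular, $e^k/\rho^k$ has a nonzero limit.

The same conclusion applies to $(K',w)$. Either some $w^k$ is zero, or $w^k/(\rho')^k$ has a nonzero limit, where $\rho'$ is the limiting ratio for $w$. In the latter case $w^k/\rho^k\to0$ forces $\rho'<\rho$. In both cases the index $j'$ of $(K',w)$ is less than $j$.

*Step 4: the sweep.* We prove the lemma by induction on the index, for all cones at once, together with the assertion

$$S_j\cdots S_1e^k=0\quad\text{for all large }k,\qquad\text{if }j\le L.$$

The case $j=1$ is clear. Let $j\ge2$ and apply $S_1,\dots,S_{j-1}$ to (7). Each primed step increases norms by at most a fixed factor, and $w^k/\rho^k\to0$. For large $k$, formula (5) therefore applies at each of these steps, and

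$$S_{j-1}\cdots S_1e^{k_0+k}=t\rho^k\prod_{i<j}\Big(1-\frac{\mu_j}{\mu_i}\Big)\xi+S_{j-1}'\cdots S_1'w^k.$$

The last term vanishes for large $k$ by the induction hypothesis, since $j'\le j-1\le L$. What remains is a positive multiple of $\xi$. If $j\le L$, then $S_j\xi=P_K(h/\mu_j)=0$. If $j=L+1$, the sweep is complete and $T\xi=\xi$. $\square$

**Lemma 3.5.** *Every instance $(v,Z)$ with $V(Z)\ne\emptyset$ is solved by some $\Omega$-word.*

**Proof.** By (F1), $T^kv$ converges to some $\bar v\in V(Z)$. Apply Lemma 3.2 with $\bar Z=Z$. From some index on, $T^kv-\bar v$ is an orbit of $T$ for the local box $Z'$, whose finite endpoints are zero, and it lies in the polar of $Z'$. By Lemma 3.4, the sweep solves $(T^kv-\bar v,Z')$ for all large $k$. By Lemma 3.2, it also solves $(T^kv,Z)$ for all large $k$. $\square$

The length of this word depends on the instance. A random schedule changes the iterate with each unsuccessful attempt, so we need a bound that does not depend on the iterate. Call an instance *admissible* if $G$ is positive definite or if its box is concurrent. In either case $V(Z)\ne\emptyset$.

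**Theorem 3.1.** *There is an integer $N\ge1$, depending only on $G$, such that every admissible instance is solved by some $\Omega$-word of length $N$.*

**Proof.** Call a set of instances *covered* if there are finitely many $\Omega$-words such that each of its members is solved by one of them. We prove by induction on $d$:

> $(H_d)$ Every polytope of dimension at most $d$ that consists of admissible instances of one type is covered.

The case $d=-1$ concerns the empty set. Assume $(H_{d-1})$.

We first show that every polyhedral cone of dimension at most $d$ that consists of admissible instances of one type is covered. The zero instance is already solved. Every other member is a positive multiple of a point on a facet of the unit cube centered at zero. The cone meets each facet in a polytope of dimension at most $d-1$, so $(H_{d-1})$ applies.

Now let $X$ be a polytope as in $(H_d)$, and fix $\zeta=(v_0,\bar Z)\in X$. By Lemma 3.5, some $\Omega$-word $W$ solves $\zeta$. Put $\bar v=W_{\bar Z}(v_0)$, form local boxes with respect to $(\bar v,\bar Z)$, and define

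$$F(v,Z)=(W_Z(v)-\bar v,\ Z').$$

This map is continuous and piecewise affine, its values have one type, and $F(\zeta)=0$. Its values on $X$ are admissible: if $Z$ is concurrent with vector $z$, then $Z'$ is concurrent with vector $z+G\bar v$.

Divide $X$ into finitely many polytopes on which $F$ is affine. Those containing $\zeta$ cover a neighborhood of $\zeta$ in $X$. Each of their images is a polytope of dimension at most $d$ that contains zero. It therefore generates a polyhedral cone of dimension at most $d$, consisting of admissible instances. As shown above, finitely many $\Omega$-words $U_1,\dots,U_q$ cover all these cones.

Apply Lemma 3.2 to these $q$ words. By continuity, every instance in some neighborhood of $\zeta$ in $X$ is solved by $W$ followed by one of the $U_i$. Since $X$ is compact, $(H_d)$ follows.

The admissible instances of a given type form a polyhedral cone. Indeed, for positive definite $G$ the only restrictions are $l_i\le r_i$, and for singular $G$ they form a linear subspace. There are finitely many types, so the set of all admissible instances is covered. Appending copies of $T$ gives the words a common length. $\square$

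With row steps, a single word of explicit length suffices.

**Theorem 3.2.** *There is a word $U$ of row steps, depending only on $G$ and of length at most $6^{m(m+1)/2}\mu_L^{-2m}$, that solves every admissible instance with $\sigma(v)<\infty$.*

**Proof.** Write $\mu=\mu_L$. Since $G$ has unit diagonal, $\mu\le1$ and the columns $g_i$ of $G^{1/2}$ are unit vectors. We construct words $U_\nu$ that change only the first $\nu$ coordinates and minimize $\Phi$ over them. The word $U_0$ is empty, and $U=U_m$. Suppose that $U_{\nu-1}$ is available.

*Step 1: reduction to one variable.* Keep $v_{\nu+1},\dots,v_m$ fixed, and put

$$f(t)=\min_{v_1,\dots,v_{\nu-1}}\Big\{\tfrac12v^TGv+\sum_{i<\nu}\sigma_i(v_i):\ v_\nu=t\Big\}.$$

Let $J$ be the set of minimizers of $f+\sigma_\nu$. All these minima are attained. This is clear if $G$ is positive definite. If $Z$ is concurrent with vector $z=-Gv^\circ$, then $\sigma_i(t)=z_it$ on its domain, and each problem amounts to minimizing $\|G^{1/2}(v-v^\circ)\|^2$ over a polyhedron.

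The function $f$ is convex and is touched from above by a quadratic at every point. Hence it is differentiable, and $f'(t)=(Gv)_\nu$ at any minimizer in its definition.

Fix a sign vector for $(v_1,\dots,v_{\nu-1})$, with support $S$. The optimality conditions with these signs define a convex set, so they can be met for an interval of values of $t$. On this interval $(Gv)_i$ is constant for $i\in S$. It follows that $f'$ is affine there, with slope

$$s=\mathrm{dist}(g_\nu,\mathrm{span}\{g_i:i\in S\})^2\le1.\tag{8}$$

Thus $f'$ has fewer than $3^{\nu-1}$ breakpoints. Its slopes belong to a list of at most $q=2^{\nu-1}$ numbers determined by $G$.

If $s>0$, then $s\ge\mu$, as one sees by choosing a basis from $\{g_i:i\in S\}$ and adjoining $g_\nu$. If $s=0$, then $G$ is singular and $Z$ is concurrent. The vector $G^{1/2}(v-v^\circ)$ is then orthogonal to $g_i$ for $i\in S$, and hence to $g_\nu$. This gives $f'(t)=-z_\nu$, so $t\in J$ if $\sigma_\nu(t)<\infty$. Consequently all slopes of $f'$ on $\mathrm{dom}\,\sigma_\nu\setminus J$ lie in $[\mu,1]$.

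The word $U_{\nu-1}$, followed by a step on row $\nu$, acts on $t=v_\nu$ as

$$\psi_\omega(t)=p_\omega(t-\omega f'(t)),\qquad p_\omega(y)=y-P_{\omega Z_\nu}(y).$$

The function $p_\omega$ is nondecreasing and nonexpansive, with values in $\mathrm{dom}\,\sigma_\nu$. The map $\psi_\omega$ fixes each point of $J$, and it has Lipschitz constant at most $1/\mu$ when $\omega\le1/\mu$. On $\mathrm{dom}\,\sigma_\nu$, the map $\psi_1$ multiplies the distance to $J$ by at most $1-\mu$.

*Step 2: passing one breakpoint.* Define a *block* as follows. Apply $\psi_{1/s}$ for the positive numbers $s$ in (8), in decreasing order of $s$. Then apply $\psi_1$ a total of $\lfloor q/\mu^2\rfloor$ times.

Let $d_1<\dots<d_M$ be the positive distances of the breakpoints from $J$, and put $d_0=0$ and $d_{M+1}=\infty$. Suppose that $t\in\mathrm{dom}\,\sigma_\nu$ and $d_j<\mathrm{dist}(t,J)\le d_{j+1}$. We show that a block reduces the distance to at most $d_j$.

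Let $t^*\in J$ be nearest to $t$. On the segment between them, $f'$ has a constant slope $s_0>0$ beyond distance $d_j$ from $t^*$. Hence $f'$ differs by at most $d_j$ on the whole segment from the affine function $f'(t^*)+s_0(\,\cdot-t^*)$.

Run the first part of the block with this affine function in place of $f'$. By the properties of $p_\omega$, the steps with $s\ge s_0$ keep the point on the segment. The step with $s=s_0$ sends it to $t^*$, where it stays. If the true point differs from this comparison point by $\epsilon$ before a step, it differs by at most $(\epsilon+d_j)/\mu$ afterwards.

The first part of the block therefore ends within $q\mu^{-q}d_j$ of $t^*$. The claim follows from

$$q\mu^{-q}\le\exp(q/\mu-1),\qquad(1-\mu)^{\lfloor q/\mu^2\rfloor}\le\exp(1-q/\mu).$$

*Step 3: counting steps.* Since $M+1\le3^{\nu-1}$, we have $t\in J$ after $3^{\nu-1}$ blocks. Let $U_\nu$ consist of these blocks and a final copy of $U_{\nu-1}$. A block uses at most $2q/\mu^2$ maps $\psi_\omega$. The lengths $\ell_\nu$ thus satisfy

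$$\ell_\nu+1\le(2\cdot6^{\nu-1}\mu^{-2}+1)(\ell_{\nu-1}+1)\le6^\nu\mu^{-2}(\ell_{\nu-1}+1),$$

which gives the stated bound. $\square$

### 3.3 Termination of Algorithm 2.1

Until Theorem 3.5, the algorithm uses common parameters $\omega_0,\omega_1,\dots$ that are independent copies of a positive random variable $\omega$. Put

$$p=\min_{1\le j\le L}\Pr(\omega=1/\mu_j).$$

The next lemma combines the usual descent estimate with the familiar monotonicity of the scaled projected step (see [4]).

**Lemma 3.6.** *Let $Z$ be bounded, and put $R_t(v)=\|v-T_tv\|/t$ and $R=R_{2/\lambda}$. Then, for every $t>0$,*

$$\Phi(T_tv)\le\Phi(v)-\big(t-\tfrac\lambda2t^2\big)R(v)^2.$$

**Proof.** Put $v'=T_tv$. Since $(v-v')/t-Gv\in\partial\sigma(v')$, the subgradient inequality gives the asserted estimate with $R_t$ in place of $R$.

By (4), the $i$th coordinate of $(v-v')/t$ is the projection of $v_i/t$ onto an interval independent of $t$. Its absolute value is nonincreasing in $t$. Hence $R_t\ge R$ when $t-\lambda t^2/2$ is positive, and $R_t\le R$ when it is negative. $\square$

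The following problems show that no element of $\Omega$ can be omitted.

**Lemma 3.7.** *For each $j\le L$ there are $x^0\ne0$ and, for each $M>0$, bounds $\gamma,\delta$ with $x^*=0$ and the following property. With $\pi_k=\prod_{i<k}(1-\omega_i\mu_j)$, we have $x^{(k)}=\pi_kx^0$ whenever $|\pi_i|\le M$ for all $i<k$.*

**Proof.** Let $\xi$ be an eigenvector for $\mu_j$ of a principal submatrix $G_{SS}$, extended by zero. Put $x^0=Q^{-1}A^TD^{-1/2}\xi$, which is nonzero because $\xi^TG\xi>0$. Take $\gamma_i=\delta_i=0$ for $i\in S$, and $\delta_i=-\gamma_i=M\|Ax^0\|_\infty$ for $i\notin S$. Then $x^*=0$, with multiplier $v=\xi$.

Suppose that $v^{(k)}=(1-\pi_k)\xi$, so that $x^{(k)}=\pi_kx^0$, and that $|\pi_k|\le M$. The constraints outside $S$ are satisfied, so their multipliers remain zero. For $i\in S$, the step adds $\omega_k\mu_j\pi_k\xi_i$ to $v_i^{(k)}$. Hence $v^{(k+1)}=(1-\pi_{k+1})\xi$. $\square$

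We can now prove the main theorem. For constant $\omega$, part (a) is the known convergence result on $(0,2/\lambda)$, which contains [15, Theorem 3.4].

**Theorem 3.3.** *Suppose that $\lambda E\omega^2<2E\omega<\infty$.*

*(a) If problem (1) is feasible, then $x^{(k)}\to x^*$ almost surely.*

*(b) If $p>0$ and problem (1) is feasible, then $E\tau<\infty$. In particular, almost surely $x^{(k)}=x^*$ for all sufficiently large $k$.*

*(c) If $p=0$, then for every $\varepsilon>0$ there are feasible data such that, with probability at least $1-\varepsilon$, no iterate equals $x^*$.*

**Proof.** (a) Fix $\bar v\in V(Z)$. Since $\|T_tv-\bar v\|\le(1+t\lambda)\|v-\bar v\|$, each $v^{(k)}$ has a finite second moment. The parameter $\omega_k$ is independent of $v^{(k)}$. Taking expectations in Lemma 3.6 and summing gives

$$\big(E\omega-\tfrac\lambda2E\omega^2\big)\sum_{k\ge0}E\,R(v^{(k)})^2\le\Phi(0)-\Phi(\bar v).\tag{9}$$

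Thus $R(v^{(k)})\to0$ almost surely, and $\mathrm{dist}(v^{(k)},V(Z))\to0$ by (F2). The affine map $v\mapsto x^0-Q^{-1}A^TD^{-1/2}v$ sends $v^{(k)}$ to $x^{(k)}$ and $V(Z)$ to $x^*$. This proves (a).

(b) Apply Theorem 3.1 to the concurrent box $Z^c$, and Lemma 3.3 to each of the finitely many $\Omega$-words of length $N$. Together with (F2), this gives $\varepsilon_0>0$ such that every instance $(v,Z)$ with $R(v)\le\varepsilon_0$ is solved by one of these words.

Let $F_k$ be the event that $\tau>k$ and $R(v^{(k)})\le\varepsilon_0$. Conditionally on the past, the next $N$ parameters form any prescribed $\Omega$-word with probability at least $p^N$. Hence

$$p^N\sum_{k\ge0}\Pr(F_k)\le\sum_{k\ge0}\Pr(k<\tau\le k+N)\le N.$$

By Markov's inequality and (9),

$$E\tau=\sum_{k\ge0}\Pr(\tau>k)\le Np^{-N}+\varepsilon_0^{-2}\sum_{k\ge0}E\,R(v^{(k)})^2<\infty.$$

(c) Choose $j$ with $\Pr(\omega=1/\mu_j)=0$. In Lemma 3.7, almost surely no $\pi_k$ vanishes. Also

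$$E(1-\omega\mu_j)^2=1-\mu_j(2E\omega-\mu_jE\omega^2)<1.$$

Thus $\sum_kE\pi_k^2<\infty$, and $\sup_k|\pi_k|$ is almost surely finite. It remains to choose $M$ so that $\sup_k|\pi_k|\le M$ with probability at least $1-\varepsilon$. $\square$

The next theorem needs no moment condition, so arbitrarily large parameters are allowed.

**Theorem 3.4.** *For any distribution of $\omega$ on $(0,\infty)$, the supremum of $E\tau$ over all feasible data is finite if and only if $p>0$ and $A$ has full row rank. In that case, with $N$ from Theorem 3.1,*

$$\Pr(\tau>jN)\le(1-p^N)^j\qquad(j=1,2,\dots)$$

*for all data, and*

$$p^{-1}\le\sup E\tau\le Np^{-N}.$$

**Proof.** Suppose that $A$ has full row rank and $p>0$. Then $G$ is positive definite and every instance is admissible. By Theorem 3.1, each group of $N$ iterations reaches $V(Z)$ with conditional probability at least $p^N$. This proves both upper bounds.

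For the lower bound, let $A$ have any rank and use Lemma 3.7 with an index $j$ attaining $p$. For each $k$,

$$\liminf_{M\to\infty}\Pr(\tau>k)\ge\Pr(\pi_k\ne0)=(1-p)^k.$$

By Fatou's lemma, $\sup E\tau\ge1/p$. In particular the supremum is infinite if $p=0$.

Finally, suppose that the vectors $b_l=a_l/\sqrt{\alpha_l}$ are linearly dependent. Choose a minimal dependent set $S$ and a relation $\sum_{l\in S}h_lb_l=0$ with all $h_l\ne0$. Since no row is zero, $S$ contains two distinct indices $i,j$. Take $x^0=h_iQ^{-1}b_i$ and the constraints

$$\begin{gathered}-1\le h_ib_i^Tx\le\varepsilon_1,\qquad-1\le-h_jb_j^Tx\le\varepsilon_2,\\ b_l^Tx=0\quad(l\in S\setminus\{i,j\}),\qquad|b_l^Tx|\le1\quad(l\notin S).\end{gathered}$$

For $\varepsilon>0$ we consider two problems, both with solution $x^*=0$.

- For $(\varepsilon_1,\varepsilon_2)=(0,\varepsilon)$, the multiplier has $v_i=h_i$ and all other coordinates zero.
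- For $(\varepsilon_1,\varepsilon_2)=(\varepsilon,0)$, it has $v_l=-h_l$ for $l\in S\setminus\{i\}$ and all other coordinates zero.

In each case the active rows are independent, so the multiplier is unique.

Fix $k$ and a realization of the parameters. The iterate $v^{(k)}$ is continuous in the data, so it has the same limit in the two problems as $\varepsilon\downarrow0$. Their multipliers are distinct and independent of $\varepsilon$. Hence, for all small $\varepsilon$, at least one problem has $\tau>k$. Fatou's lemma gives $\sup\Pr(\tau>k)\ge\frac12$ for every $k$, and so $\sup E\tau=\infty$. $\square$

We close the section with the deterministic result.

**Theorem 3.5.** *There are deterministic parameters $\omega_i^{(k)}\ge0$, depending only on $A$ and $Q$, for which Algorithm 2.1 terminates for all feasible data. If $A$ has full row rank, then*

$$\tau\le6^{m(m+1)/2}\mu_L^{-2m}.$$

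**Proof.** For $j=1,2,\dots$, let round $j$ consist of the word $U$ of Theorem 3.2 followed by $j!$ steps $T$. If $A$ has full row rank, the first copy of $U$ solves the problem.

In general, fix $\bar v\in V(Z)$ and let $C$ be a Lipschitz constant of $U_Z$. After the word $U$ in round $j$, the distance to $\bar v$ is at most $C^j\|\bar v\|$. Let $w^j$ be the iterate just before the last step of that round. By (F1), the lengths of successive steps $T$ are nonincreasing, and

$$\|Tw^j-w^j\|^2\le2C^{2j}\|\bar v\|^2/j!\to0.$$

Hence $\mathrm{dist}(w^j,V(Z))\to0$ by (F2).

The steps applied next to $w^j$ are $T$ and then $U$. This word solves $(w^j,Z^c)$ by Theorem 3.2, because the step $T$ for $Z^c$ maps into the domain of the support function of $Z^c$. By Lemma 3.3, it solves $(w^j,Z)$ for large $j$. $\square$

## 4 Numerical Examples

Our first example shows that the order of the parameters matters, in contrast with linear systems. Let $Q=I$, $a_1=(1,0)^T$, $a_2=(1/2,\sqrt3/2)^T$ and $x^0=a_1$, with the constraints

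$$a_1^Tx=0,\qquad-1\le a_2^Tx\le0.$$

The solution is $x^*=0$ with multiplier $(1,0)$, so strict complementarity fails. Here $\bar\omega=1$ and $\Omega=\{2/3,1,2\}$. Table 1 lists the exact iterates for three choices of the common parameter.

**Table 1:** Dual iterates for a degenerate problem.

| $(\omega_0,\omega_1,\omega_2)$ | $u^{(1)}$ | $u^{(2)}$ | $u^{(3)}$ |
|---|---|---|---|
| $(2/3,\,2/3,\,2/3)$ | $(2/3,\,1/3)$ | $(7/9,\,2/9)$ | $(23/27,\,4/27)$ |
| $(2,\,1,\,2/3)$ | $(2,\,1)$ | $(1/2,\,0)$ | $(5/6,\,1/6)$ |
| $(2/3,\,1,\,2)$ | $(2/3,\,1/3)$ | $(5/6,\,1/6)$ | $(1,\,0)$ |

With the constant parameter $2/3$, each step after the first multiplies the error by $2/3$, and the method never terminates. The second row uses every element of $\Omega$ and still misses the solution. The third row is the sweep, which reaches it.

Our second example has an explicit set $\Omega$ of polynomial size. Let $Q=I$, and impose $\gamma_i\le x_{i+1}-x_i\le\delta_i$ for $i=1,\dots,m$, as in regression with bounded increments. The matrix $G$ is tridiagonal, with diagonal entries $1$ and adjacent entries $-1/2$. Each principal submatrix is a direct sum of matrices of the same form, so

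$$\Omega=\Big\{\Big(1-\cos\frac{j\pi}{l+1}\Big)^{-1}:1\le j\le l\le m\Big\}.$$

The rows of $A$ are independent. By Theorem 3.4, drawing $\omega_k$ uniformly from this set gives an expected termination time bounded in terms of $m$ alone. The largest parameter is of order $m^2$, whereas the classical bound $2/\lambda$ tends to $1$ as $m$ grows.

## 5 Conclusion

For independent, identically distributed parameters with $\lambda E\omega^2<2E\omega<\infty$, the parallel relaxation method terminates almost surely on all feasible data exactly when every element of $\Omega$ has positive probability. For such distributions, full row rank of $A$ is necessary and sufficient for a bound on the expected termination time that is independent of the data. Separate nonnegative parameters for the rows give a deterministic finite method.

These results do not establish practical efficiency. They assume exact arithmetic, the general bound on the size of $\Omega$ is $m2^{m-1}$, and the constant $N$ comes from a compactness argument. The word $U$ in Theorem 3.5 updates one row at a time.

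By Theorem 3.3, a deterministic sequence of common parameters can be chosen to terminate on any prescribed countable set of feasible data, such as all feasible rational data. We leave open whether one such sequence can serve all feasible real data.
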